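# Optimal Oracle Complexity of Constrained Cooperative Master–Slave Learning with Noisy and Biased Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

In many hierarchical learning schemes, a slowly updated master and a rapidly updated slave maximize one shared objective. For smooth objectives on compact convex domains that are strongly concave in the slave variable, Summaq et al. bounded the master's projected stationarity gap under biased, bounded-variance gradients. This paper first removes the master-drift term from their bound, under a schedule condition that holds whenever that bound is nontrivial. It then determines the dimension-free oracle complexity of the model up to absolute constants. Let $L$ be the smoothness constant, $\kappa\ge5$ the condition number, $\Delta$ the initial gap, $\nu_M,\nu_S>0$ the noise levels, and $\epsilon_M,\epsilon_S$ the bias levels. For accuracies $\eta>0$ with $16(\epsilon_M+\kappa\epsilon_S)\le\eta\le\sqrt{L\Delta/2560}$, the necessary and sufficient numbers of master and slave gradients are, respectively, of order

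$$
\frac{L\Delta}{\eta^2}\Big(1+\frac{\nu_M^2}{\eta^2}\Big)
\qquad\text{and}\qquad
\frac{L\Delta}{\eta^2}\Big(\sqrt\kappa\ln\kappa+\frac{\kappa^2\nu_S^2}{\eta^2}\Big).
$$

One algorithm attains both counts, and the lower bounds cover all randomized gradient algorithms with feasible queries. The bias threshold is also optimal up to a constant. With an unconstrained master and unbiased gradients, the factor $\kappa^2$ in the $\eta^{-4}$ term can be reduced to $\kappa$.

**Keywords:** two-timescale stochastic approximation; master–slave learning; projected gradient mapping; oracle complexity; biased gradients

## 1. Introduction

Hierarchical multi-agent learning assigns coordination to a master and local decisions to slaves. Summaq et al. [1] use this structure for multi-cell sensing and communication. They model training as projected stochastic gradient ascent on a common objective, with one master update every $K$ slave updates. Their principal result on the learning dynamics, Proposition 2 of [1], combines with their tracking bound to give

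$$
\limsup_{T\to\infty}\frac1T\sum_{m<T}\mathbb E\|\mathcal G_\alpha(\bar\theta_m)\|^2
\le 6\nu_M^2+12\epsilon_M^2+L_g^2\Big(\frac{60\beta\nu_S^2}{\mu}+\frac{180\epsilon_S^2}{\mu^2}+\frac{480L_\psi^2D^2\alpha^2}{\mu^2K\beta^2}\Big). \tag{1}
$$

Here $\alpha$ and $\beta$ are the master and slave step sizes, $G_M$ bounds the master gradient, and $D^2=(G_M+\epsilon_M)^2+\nu_M^2$. The remaining notation is given in Section 2.

**Research gap and motivation.** Bound (1) leaves three questions open. First, its last term persists even with exact gradients, and it is unclear whether this term is real. Second, it restricts $\alpha$ through the smoothness constant of the reduced objective, which grows with the condition number $\kappa$. Third, it does not say how many gradients a given accuracy requires, or how much bias the best algorithm can tolerate.

### 1.1. Related Work

Two-timescale stochastic approximation was analyzed by Borkar [2], and finite-time bounds under strong monotonicity appear in [3,4]. For constrained nonconvex outer problems, Hong et al. [5] obtain a rate corresponding to $\eta^{-5}$ samples. Zeng et al. [6] obtain that rate for a shared, possibly nonsmooth objective on compact sets, which is the setting closest to [1]. Both use Moreau-envelope criteria. The order $\eta^{-4}$ is known with a smooth best response [7]. It also follows from mini-batch projected gradient applied to the joint objective [8], but passing from joint to reduced stationarity costs a factor $\kappa$ in accuracy, and hence $\kappa^4$ in samples.

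More is known when the two players are opponents. For nonconvex–strongly-concave minimax problems, mini-batch descent–ascent uses $O(\kappa^3\eta^{-4})$ samples [9]. SAPD+ uses $O(\kappa\eta^{-4})$ under a Moreau-envelope criterion [10], and lower bounds of that order were recently established [11–13]. The deterministic lower bound is $\Omega(\sqrt\kappa\,\eta^{-2})$ [14,15]. Larger bounds for bilevel problems [16] use different objectives at the two levels, so they do not apply to a shared objective. For single-level problems, the effects of noise and bias are characterized in [17,18].

Several tools used below come from earlier work. Inexact elimination of one block is variable projection [19], and the projection inequality in Lemma 2 is of a standard type [20]. The accelerated slave follows Ghadimi and Lan [21], with growing batches as in [22]. The lower bound uses randomly hidden zero-chains [23], rarely revealed gradient coordinates [17], and nested quadratic chains [14,15].

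The new ingredient is a hard instance in which a slave signal of size $\eta/\kappa$ controls a master gradient of size $\eta$, while the master's constraints exclude premature stationary points. To our knowledge, the resulting orders $\kappa^2\eta^{-4}$ and $\sqrt\kappa\ln\kappa\;\eta^{-2}$ have not previously been identified as optimal for the cooperative problem.

### 1.2. Contributions

Under the smoothness, strong concavity, and oracle conditions of Section 2, this paper proves the following.

- **A stronger bound for the same recursion.** Whenever (1) is nontrivial, Theorem 1 removes its last term and reduces every other coefficient. It allows larger step sizes and best responses on the boundary.
- **The optimal complexity.** Theorems 2 and 3 determine both gradient counts, with no logarithmic gap, together with the order of the bias floor. The lower bounds assume $\kappa\ge5$, positive noise levels, $\eta^2\le L\Delta/2560$, feasible queries, and unrestricted dimension.
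- **The cost of constraining the master.** For unbiased gradients, Proposition 1 shows that removing the master constraint saves a factor $\kappa$ in the leading slave-noise term.

### 1.3. Organization of the Paper

Section 2 specifies the model and Section 3 the algorithms. Section 4 proves the upper bounds, and Section 5 proves optimality. Section 6 discusses the results and their limitations, and Section 7 concludes.

## 2. System Model

### 2.1. Objective and Gradient Oracles

Let $\Theta$ and $\Psi$ be compact convex subsets of Euclidean spaces, and let $(\theta_0,\psi_0)\in\Theta\times\Psi$ be the initial point. The shared objective $J$ is continuously differentiable, with $g_M=\nabla_\theta J$ and $g_S=\nabla_\psi J$.

**Assumption 1.**

- **(H1)** $J(\theta,\cdot)$ is $\mu$-strongly concave. The map $g_S$ is $L$-Lipschitz in $\psi$ and $L_\theta$-Lipschitz in $\theta$, where $0<\mu\le L$.
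- **(H2)** The map $g_M$ is $L_g$-Lipschitz in each argument, and $\sup J-J(\theta_0,\psi_0)\le\Delta$.
- **(H3)** For $X\in\{M,S\}$, a call to oracle $X$ returns $g_X$ at the queried point plus a bias and a noise. The bias is determined by the past and has norm at most $\epsilon_X$. Given the past, the noise has mean zero and second moment at most $\nu_X^2$. Simultaneous master and slave calls may be correlated.

These conditions follow from Assumption 1 of [1], with $\Delta$ finite by compactness. We do not assume that $g_S$ vanishes at the best response, and we derive the envelope identity.

### 2.2. Problem Formulation

Define the best response, the reduced objective, and the slave gap by

$$
\psi^\star(\theta)=\arg\max_{\psi\in\Psi}J(\theta,\psi),\qquad
\bar J(\theta)=J(\theta,\psi^\star(\theta)),\qquad
\delta(\theta,\psi)=\bar J(\theta)-J(\theta,\psi).
$$

Put $L_\psi=L_\theta/\mu$. Strong concavity gives $\delta(\theta,\psi)\ge\frac\mu2\|\psi-\psi^\star(\theta)\|^2$. As in [1], stationarity is measured by

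$$
\mathcal G_\alpha(\theta)=\frac{\Pi_\Theta[\theta+\alpha\nabla\bar J(\theta)]-\theta}{\alpha}.
$$

In every statement involving $\kappa$, we take a common bound $L_\theta=L_g=L$ and write $\kappa=L/\mu$ and $\mathcal G=\mathcal G_{1/(2L)}$.

An algorithm knows the domains and the constants. It may be randomized, queries points of $\Theta\times\Psi$ adaptively, and outputs some $\hat\theta\in\Theta$. A pair $(Q_M,Q_S)$ is *$\eta$-sufficient* if an algorithm limited to $Q_M$ master calls and $Q_S$ slave calls guarantees

$$
\mathbb E\|\mathcal G(\hat\theta)\|^2\le\eta^2
$$

on every instance satisfying Assumption 1, in every dimension.

## 3. Proposed Framework

### 3.1. Scheduled Recursion

At index $n$, let $\hat g_n^S$ be one slave call at $(\theta_n,\psi_n)$. When $K$ divides $n$, let $\hat g_n^M$ be the average of $B$ master calls at the same point. The recursion is

$$
\psi_{n+1}=\Pi_\Psi[\psi_n+\beta\hat g_n^S],\qquad
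\theta_{n+1}=\Pi_\Theta\big[\theta_n+\alpha\,\mathbb I_{\{n\bmod K=0\}}\,\hat g_n^M\big]. \tag{2}
$$

Write $(\bar\theta_m,\bar\psi_m)=(\theta_{mK},\psi_{mK})$. For $B=1$, this is exactly (146)–(147) of [1].

### 3.2. Accelerated Schedule

The optimal method uses a master step of order $1/L$ and accelerates the slave between master updates.

**Algorithm 1** (Accelerated master–slave ascent).

*Require:* integers $T,B\ge1$ and a sampling budget $W>0$.

Set $a=1/\sqrt{2\kappa}$, $K=\lceil(2/a)\ln(16\kappa^2)\rceil$, $\bar\theta_0=\theta_0$, and $\bar\psi_{-1}=\psi_0$. For $m=0,\dots,T-1$:

1. Set $y_0=z_0=\bar\psi_{m-1}$.
2. For $k=0,\dots,K-1$, compute
$$
u_k=\frac{y_k+az_k}{1+a},\qquad \bar z_k=(1-a)z_k+au_k,
$$
$$
z_{k+1}=\Pi_\Psi\Big[\bar z_k+\frac a\mu\hat g_k\Big],\qquad y_{k+1}=(1-a)y_k+az_{k+1},
$$
where $\hat g_k$ averages $B_k=\lceil aW(1-a/4)^{K-1-k}\rceil$ slave calls at $(\bar\theta_m,u_k)$.
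3. Set $\bar\psi_m=y_K$. Average $B$ master calls at $(\bar\theta_m,\bar\psi_m)$ to obtain $\hat g$, and set $\bar\theta_{m+1}=\Pi_\Theta[\bar\theta_m+\hat g/(2L)]$.

*Return* $\hat\theta$ chosen uniformly from $\bar\theta_0,\dots,\bar\theta_{T-1}$.

All queries are feasible. The algorithm makes $TB$ master calls and at most $T(K+4W)$ slave calls.

## 4. Theoretical Analysis

### 4.1. One-Sided Smoothness of the Reduced Objective

Although $\nabla\bar J$ can have a large Lipschitz constant, ascent needs only a lower quadratic bound. For a shared objective, that bound does not involve $\mu$.

**Lemma 1** (Regularity)**.** *Under (H1)–(H2), $\psi^\star$ is $L_\psi$-Lipschitz, $\nabla\bar J(\theta)=g_M(\theta,\psi^\star(\theta))$, and*

$$
\bar J(\theta')\ge\bar J(\theta)+\langle\nabla\bar J(\theta),\theta'-\theta\rangle-\frac{L_g}2\|\theta'-\theta\|^2. \tag{3}
$$

*If $L_\theta=L_g=L$, then also*

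$$
\delta(\theta',\psi)\le2\delta(\theta,\psi)+\kappa L\|\theta'-\theta\|^2. \tag{4}
$$

**Proof.** Put $s=\|\theta'-\theta\|$ and $u=\psi^\star(\theta')-\psi^\star(\theta)$. Adding the two first-order optimality inequalities gives $\mu\|u\|^2\le L_\theta s\|u\|$. Next,

$$
J(\theta',\psi^\star(\theta))-J(\theta,\psi^\star(\theta))
\le\bar J(\theta')-\bar J(\theta)
\le J(\theta',\psi^\star(\theta'))-J(\theta,\psi^\star(\theta')).
$$

Both outer expressions equal $\langle g_M(\theta,\psi^\star(\theta)),\theta'-\theta\rangle+O(s^2)$, which proves the gradient formula. The left inequality and (H2) give (3).

Finally, let $e=\|\psi-\psi^\star(\theta)\|$. Integrating $\nabla_\theta\delta=g_M(\cdot,\psi^\star(\cdot))-g_M(\cdot,\psi)$ along the segment from $\theta$ to $\theta'$ gives

$$
\delta(\theta',\psi)-\delta(\theta,\psi)\le Les+\frac{\kappa L}2s^2\le\frac\mu2e^2+\kappa Ls^2,
$$

which implies (4). □

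### 4.2. Absorption of the Master Drift

The next lemma charges the tracking error caused by a master step to the ascent produced by that step.

**Lemma 2** (Master stationarity)**.** *Under Assumption 1, let $\bar\theta_{m+1}=\Pi_\Theta[\bar\theta_m+\alpha\hat g_m]$, where $\bar\theta_0=\theta_0$, $0<\alpha\le1/(2L_g)$, and $\hat g_m$ averages $B$ master calls at $(\bar\theta_m,\bar\psi_m)$. Suppose that numbers $V_m\ge\mathbb E\|\bar\psi_m-\psi^\star(\bar\theta_m)\|^2$ satisfy*

$$
V_{m+1}\le(1-\omega)V_m+\omega\big(s^2+\chi\,\mathbb E\|\bar\theta_{m+1}-\bar\theta_m\|^2\big), \tag{5}
$$

*with $0<\omega\le1$ and $0\le8\chi\alpha^2L_g^2\le1$. Then both $\frac1T\sum_{m<T}\mathbb E\|\mathcal G_\alpha(\bar\theta_m)\|^2$ and $\frac{L_g^2}T\sum_{m<T}V_m$ are at most*

$$
R_T=\frac{2\Delta}{\alpha T}+\frac{2L_g^2V_0}{\omega T}+2L_g^2s^2+2\epsilon_M^2+\frac{2\nu_M^2}B.
$$

**Proof.** Fix $m$ and write $g=\nabla\bar J(\bar\theta_m)$, $G_m=\mathcal G_\alpha(\bar\theta_m)$, $v_m=(\bar\theta_{m+1}-\bar\theta_m)/\alpha$, and $\zeta_m=\hat g_m-g$. The two projections give

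$$
\langle g,G_m\rangle\ge\|G_m\|^2,\qquad
\langle\hat g_m,v_m-G_m\rangle\ge\langle v_m,v_m-G_m\rangle.
$$

Since $\langle\zeta_m,v_m-G_m\rangle\le\frac12\|\zeta_m\|^2+\frac12\|v_m-G_m\|^2$, it follows that

$$
\langle g,v_m\rangle\ge\tfrac12\big(\|G_m\|^2+\|v_m\|^2-\|\zeta_m\|^2\big).
$$

By (3) and $\alpha L_g\le1/2$,

$$
\bar J(\bar\theta_{m+1})-\bar J(\bar\theta_m)\ge\frac\alpha2\Big(\|G_m\|^2+\frac12\|v_m\|^2-\|\zeta_m\|^2\Big). \tag{6}
$$

The error $\zeta_m$ is the sum of a tracking term, an averaged noise, and an averaged bias. The first two are orthogonal in expectation. Hence

$$
\mathbb E\|\zeta_m\|^2\le2L_g^2V_m+2\nu_M^2/B+2\epsilon_M^2.
$$

Summing (5) gives

$$
\sum_{m<T}V_m\le\frac{V_0}\omega+Ts^2+\frac1{8L_g^2}\sum_{m<T}\mathbb E\|v_m\|^2. \tag{7}
$$

Now sum (6) and insert these two estimates:

$$
\frac1T\sum_{m<T}\mathbb E\Big[\|G_m\|^2+\frac14\|v_m\|^2\Big]\le R_T.
$$

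This proves the first bound. Substituting it into (7) gives $\frac{L_g^2}T\sum_{m<T}V_m\le R_T/2+R_T/2$. □

### 4.3. Drift-Free Bound for the Scheduled Recursion

Put $p=1-\beta\mu$, with the convention $0^0=1$, and consider the schedule condition

$$
6\alpha L_gL_\psi\,p^{(K-1)/2}\le1-p^K. \tag{8}
$$

**Theorem 1** (Drift-Free Stationarity Bound)**.** *Under Assumption 1, suppose that $0<\alpha\le1/(2L_g)$, $0<\beta\le1/L$, and (8) holds. With $V_0=\|\psi_0-\psi^\star(\theta_0)\|^2$, recursion (2) satisfies, for every $T\ge1$,*

$$
\frac1T\sum_{m<T}\mathbb E\|\mathcal G_\alpha(\bar\theta_m)\|^2
\le\frac{2\Delta}{\alpha T}+\frac{4L_g^2V_0}{(1-p^K)T}
+\frac{2\nu_M^2}B+2\epsilon_M^2
+4L_g^2\Big(\frac{\beta\nu_S^2}\mu+\frac{\epsilon_S^2}{\mu^2}\Big). \tag{9}
$$

*The same expression bounds $\frac{L_g^2}T\sum_{m<T}\mathbb E\|\bar\psi_m-\psi^\star(\bar\theta_m)\|^2$.*

**Proof.** *Step 1 (one slave step).* We may work in the affine hull of $\Psi$, because the projection ignores normal components. The map $\psi\mapsto\psi+\beta g_S(\theta,\psi)$ is then $p$-Lipschitz on $\Psi$. Indeed, after mollification in the interior, its Jacobian is symmetric with spectrum in $[0,p]$. Integration along segments and passage to the limit prove the claim.

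Since $\psi^\star(\theta)$ is a fixed point of the exact projected step, the errors $e$ and $e^+$ before and after a step at fixed $\theta$ satisfy

$$
\mathbb E[\|e^+\|^2\mid\text{past}]
\le(p\|e\|+\beta\epsilon_S)^2+\beta^2\nu_S^2
\le p\|e\|^2+(1-p)s_0^2, \tag{10}
$$

where $s_0^2=\beta\nu_S^2/\mu+\epsilon_S^2/\mu^2$. The last inequality uses convexity of the square.

*Step 2 (one cycle).* Let $V_m=\mathbb E\|\bar\psi_m-\psi^\star(\bar\theta_m)\|^2$ and $q=p^K$. The first slave step of cycle $m$ uses $\bar\theta_m$, and the other $K-1$ use $\bar\theta_{m+1}$. Put

$$
u=\psi_{mK+1}-\psi^\star(\bar\theta_m),\qquad u'=\psi^\star(\bar\theta_m)-\psi^\star(\bar\theta_{m+1}).
$$

By (10),

$$
\mathbb E\|u\|^2\le pV_m+(1-p)s_0^2,\qquad
V_{m+1}\le p^{K-1}\mathbb E\|u+u'\|^2+(1-p^{K-1})s_0^2.
$$

Apply $\|u+u'\|^2\le\frac2{1+q}\|u\|^2+\frac2{1-q}\|u'\|^2$ and Lemma 1 to obtain

$$
V_{m+1}\le\frac{2qV_m+2(1-q)s_0^2}{1+q}+\frac{2p^{K-1}L_\psi^2}{1-q}\,\mathbb E\|\bar\theta_{m+1}-\bar\theta_m\|^2.
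$$

*Step 3 (absorption).* Thus (5) holds with

$$
\omega=\frac{1-q}{1+q},\qquad s^2=2s_0^2,\qquad \chi=\frac{4p^{K-1}L_\psi^2}{(1-q)^2}.
$$

Condition (8) gives $8\chi\alpha^2L_g^2\le32/36$. Lemma 2 and $\omega\ge(1-q)/2$ complete the proof. □

**Interpretation.** The conditions $\beta\le\mu/L^2$ and $\alpha\le1/(2L_g(1+L_\psi))$ of [1] imply our two step-size bounds. Moreover, the arithmetic–geometric mean inequality gives $1-p^K\ge K\beta\mu\,p^{(K-1)/2}$. If (8) fails, then $6\alpha L_gL_\psi>K\beta\mu$, and the last term of (1) is at least $13G_M^2$. Since $\|\mathcal G_\alpha\|\le G_M$ everywhere, (1) is then trivial. Theorem 1 with $B=1$ therefore improves (1) throughout its nontrivial range.

For this stationarity measure, some averaging of the master noise is needed. Take $J=-\gamma\theta-\mu\psi^2/2$ on $[0,1]\times[-1,1]$, with $\gamma=\nu_M/2$, equiprobable master noise $\pm\nu_M$, and $\alpha\gamma\le1$. With $B=1$, each master update produces $\theta\ge\alpha\gamma$ with probability at least $1/2$. Hence $\mathbb E\|\mathcal G_\alpha(\bar\theta_m)\|^2\ge\nu_M^2/8$ for all $m\ge1$.

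### 4.4. Convergence of the Accelerated Schedule

**Lemma 3** (One accelerated cycle)**.** *Let $S=(4\epsilon_S^2+8\nu_S^2/W)/\mu$. Under Assumption 1, Algorithm 1 satisfies*

$$
\mathbb E\,\delta(\bar\theta_m,\bar\psi_m)\le\frac{\mathbb E\,\delta(\bar\theta_m,\bar\psi_{m-1})}{8\kappa^2}+S.
$$

**Proof.** Write $\phi=J(\bar\theta_m,\cdot)$, $y^\star=\psi^\star(\bar\theta_m)$, and

$$
\mathcal E_k=\phi(y^\star)-\phi(y_k)+\frac\mu2\|z_k-y^\star\|^2.
$$

Then $\mathcal E_0\le2\delta(\bar\theta_m,\bar\psi_{m-1})$. The updates give

$$
y_{k+1}-u_k=a(z_{k+1}-\bar z_k)=(1-a)(y_k-u_k)+a(y^\star-u_k)+a(z_{k+1}-y^\star).
$$

Expand around $u_k$, using smoothness at $y_{k+1}$, concavity at $y_k$, and strong concavity at $y^\star$. Since $La^2=\mu/2$,

$$
\begin{aligned}
\phi(y^\star)-\phi(y_{k+1})\le{}&(1-a)\big(\phi(y^\star)-\phi(y_k)\big)-\frac{a\mu}2\|u_k-y^\star\|^2\\
&+a\langle\nabla\phi(u_k),y^\star-z_{k+1}\rangle+\frac\mu4\|z_{k+1}-\bar z_k\|^2.
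\end{aligned}
$$

The projection satisfies

$$
a\langle\hat g_k,y^\star-z_{k+1}\rangle\le\frac\mu2\big(\|\bar z_k-y^\star\|^2-\|z_{k+1}-y^\star\|^2-\|z_{k+1}-\bar z_k\|^2\big).
$$

Also $\|\bar z_k-y^\star\|^2\le(1-a)\|z_k-y^\star\|^2+a\|u_k-y^\star\|^2$. Writing $\hat g_k-\nabla\phi(u_k)=\bar b+\bar M$ for the averaged bias and noise, we obtain

$$
\mathcal E_{k+1}\le(1-a)\mathcal E_k-\frac\mu4\|z_{k+1}-\bar z_k\|^2+a\langle\bar b+\bar M,z_{k+1}-y^\star\rangle.
$$

The term $\langle\bar M,\bar z_k-y^\star\rangle$ has mean zero. Young's inequality bounds the other error terms:

$$
a\langle\bar M,z_{k+1}-\bar z_k\rangle\le\frac\mu4\|z_{k+1}-\bar z_k\|^2+\frac{a^2\|\bar M\|^2}\mu,
\qquad
a\langle\bar b,z_{k+1}-y^\star\rangle\le\frac a2\mathcal E_{k+1}+\frac{a\epsilon_S^2}\mu.
$$

Rearranging and using $1-a\le(1-a/2)^2$ yields

$$
\mathbb E\mathcal E_{k+1}\le\Big(1-\frac a2\Big)\mathbb E\mathcal E_k+\frac{2a^2\nu_S^2}{\mu B_k}+\frac{2a\epsilon_S^2}\mu.
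$$

After $K$ steps, the bias contributes at most $4\epsilon_S^2/\mu$. Since $1-a/2\le(1-a/4)^2$, the noise contributes at most

$$
\frac{2a\nu_S^2}{\mu W}\sum_{j\ge0}(1-a/4)^j=\frac{8\nu_S^2}{\mu W}.
$$

Finally, $(1-a/2)^K\le1/(16\kappa^2)$ and $\delta(\bar\theta_m,\bar\psi_m)\le\mathcal E_K$. □

**Theorem 2** (Stationarity Bound for the Accelerated Schedule)**.** *Under Assumption 1 with $L_\theta=L_g=L$, Algorithm 1 satisfies*

$$
\mathbb E\|\mathcal G(\hat\theta)\|^2\le\frac{5L\Delta}T+\frac{2\nu_M^2}B+\frac{128\kappa^2\nu_S^2}W+2\epsilon_M^2+64\kappa^2\epsilon_S^2. \tag{11}
$$

**Proof.** Take $V_m=(2/\mu)\mathbb E\,\delta(\bar\theta_m,\bar\psi_m)$. Lemma 3 and (4) give

$$
V_{m+1}\le\frac{V_m}{4\kappa^2}+\frac14\mathbb E\|\bar\theta_{m+1}-\bar\theta_m\|^2+\frac{2S}\mu.
$$

Thus Lemma 2 applies with $\alpha=1/(2L)$, $\omega=\chi=1/2$, and $s^2=4S/\mu$. Because $\delta(\theta_0,\psi_0)\le\Delta$, Lemma 3 also gives $4L^2V_0\le L\Delta+2L^2s^2$. Therefore

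$$
R_T\le\frac{5L\Delta}T+4L^2s^2+2\epsilon_M^2+\frac{2\nu_M^2}B,
$$

which is (11). □

## 5. Complexity Analysis

### 5.1. Optimal Gradient Counts

Define

$$
Q_M^\star=\frac{L\Delta}{\eta^2}\Big(1+\frac{\nu_M^2}{\eta^2}\Big),\qquad
Q_S^\star=\frac{L\Delta}{\eta^2}\Big(\sqrt\kappa\ln\kappa+\frac{\kappa^2\nu_S^2}{\eta^2}\Big).
$$

**Theorem 3** (Optimal Oracle Complexity)**.** *There are absolute constants $c_0,C_0>0$ such that the following statements hold whenever $\kappa\ge5$, $\nu_M,\nu_S>0$, $\epsilon_M,\epsilon_S\ge0$, and $0<\eta\le\sqrt{L\Delta/2560}$.*

1. *If $\eta\ge16(\epsilon_M+\kappa\epsilon_S)$, then $(C_0Q_M^\star,C_0Q_S^\star)$ is $\eta$-sufficient and is attained by Algorithm 1.*
2. *Every $\eta$-sufficient pair satisfies both $Q_M\ge c_0Q_M^\star$ and $Q_S\ge c_0Q_S^\star$.*
3. *If $\eta\le(\epsilon_M+\kappa\epsilon_S)/136$, then no finite pair is $\eta$-sufficient.*

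*Parts 2 and 3 remain true for the smaller class with interior best responses and $\sup\bar J-\inf\bar J\le\Delta$. In particular, the hard instances satisfy Assumption 1 of [1].*

The next two subsections construct the hard instances. Section 5.4 completes the proof.

### 5.2. Construction of the Hard Objective

Put $\rho=5/\kappa\le1$, and define $t>0$ by $4\sinh^2(t/2)=\rho$, so that $t\le\sqrt\rho$. For $n\ge1$, let $A$ be the symmetric matrix with quadratic form

$$
y^\top Ay=\rho\|y\|^2+\sum_{j<n}(y_j-y_{j+1})^2,\qquad y\in\mathbb R^n.
$$

Set

$$
w_j=\frac{\cosh(t(n-j+\frac12))}{\cosh(t/2)},\qquad c=2\sinh(tn)\tanh(t/2).
$$

Then $w_1\ge\dots\ge w_n=1$. The identity $\rho+2=2\cosh t$ gives $Aw=ce_1$, where $e_j$ is the $j$-th unit vector.

We use either $n=1$ or

$$
n=n_\kappa:=\max\Big\{1,\Big\lfloor\frac{\ln(2/t)}{2t}\Big\rfloor\Big\}\ge\frac18\sqrt{\frac\kappa5}\,\ln\frac{4\kappa}5. \tag{12}
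$$

In both cases $c\le cw_1\le1$. For $n=1$, this holds because $c=\rho$ and $w_1=1$. For $n=n_\kappa>1$, it follows from $cw_1\le te^{2tn}/2$.

For $x\in\mathbb R^N$ and $y_1,\dots,y_N\in\mathbb R^n$, with the constant $x_0=1$, define

$$
H(x,y)=\sum_{i=1}^N\Big[\frac12\sum_{j<n}(y_{i,j}-y_{i,j+1})^2+\frac12(y_{i,n}-2)_+^2-c\,x_{i-1}y_{i,1}-x_iy_{i,n}\Big].
$$

Order its $\bar N=N(n+1)$ variables as

$$
z=(y_{1,1},\dots,y_{1,n},x_1,y_{2,1},\dots,y_{N,n},x_N).
$$

Only consecutive variables interact, and $H$ has the zero-chain property

$$
z_k=0\ \text{ for all }k>\ell\quad\Longrightarrow\quad\partial_kH(z)=0\ \text{ for all }k>\ell+1. \tag{13}
$$

The function $H$ is $C^1$ and piecewise quadratic, with absolute Hessian row sums at most $4$. Hence $\nabla H$ is $4$-Lipschitz.

We now hide each scalar variable in a block $Z_k\in\mathbb R^d$. Master blocks range over the simplex $\{v\ge0:\sum_jv_j\le2\}$, and slave blocks range over the centered ball of radius $7w_1$. For indices $I=(I_1,\dots,I_{\bar N})\in\{1,\dots,d\}^{\bar N}$, let $z_k$ be coordinate $I_k$ of $Z_k$, and let $E_k$ be the corresponding unit vector. With $Y$ collecting all slave blocks, set

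$$
F_I(Z)=H(z)+\frac\rho2\|Y\|^2.
$$

Finally, choose

$$
\sigma=\frac{40\eta}L,\qquad N=\Big\lfloor\frac{L\Delta}{2560\eta^2}\Big\rfloor\ge1,\qquad J_I(\sigma Z)=-\frac{L\sigma^2}5F_I(Z).
$$

The domains $\Theta$ and $\Psi$ are the products of the block domains, scaled by $\sigma$. They do not depend on $I$. The initial point is the origin, and $\nabla J_I(\sigma Z)=-8\eta\nabla F_I(Z)$.

**Lemma 4** (Properties of the hard objective)**.** *The function $J_I$ satisfies (H1)–(H2) with $L_\theta=L_g=L$. Its best responses are interior, and its reduced objective takes values in $[0,\Delta]$. At every master point with $x_N<1$, we have $\|\mathcal G\|\ge2\eta$.*

**Proof.** *Step 1 (constants).* The gradient of $F_I$ is $5$-Lipschitz, and $F_I$ is $\rho$-strongly convex in $Y$. Scaling gives the constants $L$ and $L\rho/5=\mu$. Feasibility implies $x_i\in[0,2]$, so

$$
\tfrac12y_i^\top Ay_i-cx_{i-1}y_{i,1}\ge-\tfrac12cw_1x_{i-1}^2\ge-2,
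$$

$$
\tfrac12(y_{i,n}-2)_+^2-x_iy_{i,n}\ge-2x_i-\tfrac12x_i^2\ge-6.
$$

Thus $F_I\ge-8N$, while $F_I=0$ when $Y=0$. The reduced objective therefore lies in $[0,2560N\eta^2/L]\subseteq[0,\Delta]$.

*Step 2 (best response).* At the unconstrained minimizer in $Y$, all coordinates other than the hidden ones vanish, and

$$
Ay_i=cx_{i-1}e_1+\big(x_i-(y_{i,n}-2)_+\big)e_n.
$$

Let $w'$ be $w$ in reverse order, so that $Aw'=ce_n$. Then

$$
y_i=x_{i-1}w+\lambda_iw',\qquad c\lambda_i=x_i-(y_{i,n}-2)_+.
$$

If $\lambda_i<0$, then $y_{i,n}<2$, which forces $c\lambda_i=x_i\ge0$. Hence $\lambda_i\ge0$. It follows that $y_{i,n}\le4$ and $\lambda_iw_1\le4$, and therefore

$$
0\le y_{i,j}\le2w_1+4<7w_1,\qquad y_{i,n}\ge x_{i-1}. \tag{14}
$$

The minimizer is thus interior and is the best response.

*Step 3 (nonstationarity).* Let $i$ be the first index with $x_i<1$, so that $x_{i-1}\ge1$. Let $X$ be the corresponding master block and $e$ its hidden unit vector. By Lemma 1 and (14), the gradient of $-\min_YF_I$ in this block is $\gamma e$, where

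$$
\gamma=y_{i,n}+cy_{i+1,1}\ge1
$$

and the last term is absent for $i=N$.

This block of $\mathcal G$ equals $8\eta G$, where $G=(\Pi[X+\lambda\gamma e]-X)/\lambda$, $\Pi$ projects onto the simplex, and $\lambda=1/10$. The feasible displacement $v=2e-X$ satisfies $\langle e,v\rangle\ge1$ and $\|v\|\le3$. The projection inequality $\langle\gamma e-G,v-\lambda G\rangle\le0$ gives

$$
\gamma\le\gamma\langle e,v\rangle\le\|G\|(3+\lambda\gamma).
$$

Hence $\|G\|\ge1/4$. □

### 5.3. Construction of the Hard Oracles

Fix budgets $Q_M,Q_S$ and put $Q=Q_M+Q_S$ and $\tau=1/(8(Q+1))$. Choose $r\in(0,1)$, and then $d$, such that

$$
\frac{1024\,\eta^2r^2\bar N}\tau\le\frac12\min\{\nu_M^2,\nu_S^2\},\qquad
\frac{49w_1^2(Q+1)\bar N}{r^2d}\le\frac18. \tag{15}
$$

For a query $Z$, let $\ell$ be the largest index with $|z_\ell|>r$, or $0$ if there is none. Put $z^\flat=(z_1,\dots,z_\ell,0,\dots,0)$. By (13), $\nabla F_I(Z)=P+U+R$, where

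$$
P=\rho\,(0,Y)+\sum_{k\le\ell}\partial_kH(z^\flat)E_k,\qquad
U=\partial_{\ell+1}H(z^\flat)E_{\ell+1},
$$

$$
R=\sum_k\big(\partial_kH(z)-\partial_kH(z^\flat)\big)E_k.
$$

Here $U=0$ if $\ell=\bar N$, and $\|R\|\le4r\sqrt{\bar N}$.

Choose a *target* oracle $X\in\{M,S\}$ and a probability $\pi\in[0,1]$. Each call draws independent coins $\xi\sim\mathrm{Bernoulli}(\pi)$ and $\xi'\sim\mathrm{Bernoulli}(\tau)$. The target oracle returns its own components of

$$
-8\eta\Big(P+\frac\xi\pi U+\frac{\xi'}\tau R\Big), \tag{16}
$$

where $\xi/\pi$ means $0$ if $\pi=0$. The other oracle returns its own components of (16) with $\xi/\pi$ replaced by $1$.

By (15), the $R$ term contributes variance at most $\frac12\min\{\nu_M^2,\nu_S^2\}$. The other oracle therefore satisfies (H3) with zero bias. Let $u_X$ bound the norm of the target components of $8\eta U$. The target oracle satisfies (H3) if either

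$$
\pi>0\ \text{ and }\ u_X^2\Big(\frac1\pi-1\Big)\le\frac{\nu_X^2}2,
\qquad\text{or}\qquad
\pi=0\ \text{ and }\ u_X\le\epsilon_X. \tag{17}
$$

**Lemma 5** (Limited progress)**.** *Let $N_M=N$ and $N_S=Nn$. If $\pi Q_X\le N_X/4$, then for every algorithm with these budgets there is an $I$ for which $\mathbb E\|\mathcal G(\hat\theta)\|^2\ge2\eta^2$.*

**Proof.** Draw $I_1,\dots,I_{\bar N}$ independently and uniformly.

*Step 1 (auxiliary run).* Run the algorithm, with the same seed and coins, against modified oracles that keep a counter $h$, initially $0$. These oracles omit $R$ and replace $\ell$ by the largest index $\tilde\ell\le h$ with $|z_{\tilde\ell}|>r$, or by $0$ if there is none. They increase $h$ by one when all of the following hold:

- $\tilde\ell=h<\bar N$;
- block $h+1$ belongs to the queried oracle;
- $\xi=1$, if the queried oracle is the target.

Each answer involves only $I_1,\dots,I_h$, for the updated value of $h$. The decision to increase $h$ does not involve $I_{h+1}$. By induction, given the seed, the coins, the history, and $I_1,\dots,I_h$, the remaining indices are independent and uniform.

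*Step 2 (coupling).* Every feasible block has norm at most $7w_1$, so at most $49w_1^2/r^2$ of its entries exceed $r$ in absolute value. By (15) and a union bound, with probability at least $7/8$, every query and the output satisfy $|z_k|\le r$ for all $k$ beyond the current $h$. With probability at least $7/8$, all coins $\xi'$ vanish. On the intersection of these events, $\tilde\ell=\ell$ at every query, and the real and auxiliary runs coincide by induction.

*Step 3 (counting).* Reaching $h=\bar N$ requires at least $N_X$ target calls with $\xi=1$. By Markov's inequality, this has probability at most $\pi Q_X/N_X\le1/4$. With probability at least $1/2$, the real output therefore has $x_N\le r<1$. Lemma 4 gives the claimed bound on average over $I$, and hence for some fixed $I$. □

### 5.4. Proof of Theorem 3

*Part 1.* In Theorem 2, take

$$
T=\Big\lceil\frac{20L\Delta}{\eta^2}\Big\rceil,\qquad
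B=\Big\lceil1+\frac{8\nu_M^2}{\eta^2}\Big\rceil,\qquad
W=1+\frac{512\kappa^2\nu_S^2}{\eta^2}.
$$

Each of the first three terms of (11) is at most $\eta^2/4$. The bias terms sum to at most $64(\epsilon_M+\kappa\epsilon_S)^2\le\eta^2/4$. Since $K=O(\sqrt\kappa\ln\kappa)$, the call counts are $O(Q_M^\star)$ and $O(Q_S^\star)$.

*Part 2.* First take $n=1$, so that $c=\rho$ and $w_1=1$. The coefficient of $U$ is $-y_{i,1}$ in a master block and $-\rho x_{i-1}$ in a slave block. Its absolute value is at most $7$ and $10/\kappa$, respectively. We may therefore use

$$
u_M=56\eta,\qquad u_S=80\eta/\kappa.
$$

For each target $X$, choose $1/\pi=1+\nu_X^2/(2u_X^2)$, which satisfies (17). By Lemma 5, every $\eta$-sufficient pair obeys

$$
Q_M>\frac N4\Big(1+\frac{\nu_M^2}{2\cdot56^2\eta^2}\Big),\qquad
Q_S>\frac N4\Big(1+\frac{\kappa^2\nu_S^2}{2\cdot80^2\eta^2}\Big).
$$

Next take $n=n_\kappa$, $X=S$, and $\pi=1$. Condition (17) holds again, and Lemma 5 gives $Q_S>Nn_\kappa/4$. Averaging the two slave bounds and using (12) and $N\ge L\Delta/(5120\eta^2)$ proves Part 2.

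*Part 3.* The hypothesis implies $\epsilon_M\ge56\eta$ or $\epsilon_S\ge80\eta/\kappa$. Take the corresponding target, with $n=1$ and $\pi=0$. Then (17) holds, and Lemma 5 applies to every finite pair of budgets.

The final assertion follows from Lemma 4. □

### 5.5. Effect of the Master Constraint

Lemma 4 relies on the constraint $x_i\ge0$. Without a master constraint, one can ascend the Moreau envelope of $\bar J$. The subproblem below is the one used by proximal minimax methods such as [10], with the outer direction reversed.

**Proposition 1** (Unconstrained master)**.** *Let $\Theta$ be a whole Euclidean space, and suppose that Assumption 1 holds with $L_\theta=L_g=L$ and $\epsilon_M=\epsilon_S=0$. Put $\bar\nu^2=\nu_M^2+\kappa\nu_S^2$. Then $\mathbb E\|\nabla\bar J(\hat\theta)\|^2\le\eta^2$ is attainable with*

$$
O\Big(\Big(\frac{L\Delta}{\eta^2}+\kappa^2\ln(2\kappa)\Big)\Big(\kappa^2+\frac{\bar\nu^2}{\eta^2}\Big)\Big)
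$$

*calls in total.*

**Proof.** *Step 1 (envelope).* Lemma 1 does not use compactness of $\Theta$. By (3), the function $\bar J(\theta)+L\|\theta-x\|^2$ is $L$-strongly convex in $\theta$. Let $\theta^x$ be its minimizer and $h(x)$ its minimum. The Moreau gradient formula gives

$$
\nabla h(x)=2L(x-\theta^x)=\nabla\bar J(\theta^x).
$$

Inequality (3) also gives $\|\nabla\bar J(\theta_0)\|^2\le2L\Delta$. Consequently $\|\theta^{\theta_0}-\theta_0\|^2\le2\Delta/L$ and $h(\theta_0)\ge\bar J(\theta_0)-\Delta$. As $h\le\bar J$, we have $\sup h-h(\theta_0)\le2\Delta$.

*Step 2 (inner iteration).* Equip $z=(\theta,\psi)$ with the norm $|z|^2=\|\theta\|^2+\|\psi\|^2/\kappa$. The function $J(\theta,\psi)+L\|\theta-x\|^2$ has saddle point $z^x=(\theta^x,\psi^\star(\theta^x))$. In this norm, its operator

$$
\mathcal A_x(z)=\big(g_M(z)+2L(\theta-x),\,-\kappa g_S(z)\big)
$$

is $L$-strongly monotone and $5\kappa L$-Lipschitz, and one call to each oracle estimates it with variance at most $\bar\nu^2$. Strong monotonicity makes $x\mapsto z^x$ $2$-Lipschitz, so $\nabla h$ is $6L$-Lipschitz.

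A projected stochastic step along $-\mathcal A_x$ of size $\gamma\le1/(25\kappa^2L)$ satisfies

$$
\mathbb E|z^+-z^x|^2\le(1-\gamma L)\,\mathbb E|z-z^x|^2+\gamma^2\bar\nu^2. \tag{18}
$$

Take $1/(\gamma L)=\max\{25\kappa^2,\bar\nu^2/\eta^2\}$. A cycle of $\lceil3/(\gamma L)\rceil$ steps divides the mean squared error by at least $16$ and adds at most $\eta^2/L^2$. The initial squared error is $O(\kappa\Delta/L)$, so $O(\ln(2\kappa))$ preliminary cycles reduce it to $V_0=O(\Delta/L+\eta^2/L^2)$.

*Step 3 (outer iteration).* Starting from $x=\theta_0$, alternate the update $x^+=x+2\alpha L(x-\theta)$, where $\alpha=1/(18L)$, with one inner cycle. The errors $V_m=\mathbb E|z_m-z^{x_m}|^2$ satisfy (5) with $\omega=1/2$, $\chi=1$, and $s^2=2\eta^2/L^2$.

The proof of Lemma 2 uses only (3), (5), the initial gap, and the bound on the gradient error. It therefore applies to $h$ with $L_g=6L$, gap $2\Delta$, and no master noise or bias. For $T=\lceil L\Delta/\eta^2\rceil$ and a uniform index $m<T$, it gives

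$$
\mathbb E\|\nabla h(x_m)\|^2+L^2\,\mathbb E|z_m-z^{x_m}|^2=O(\eta^2).
$$

*Step 4 (output).* Freeze $x_m$ and run $O(\kappa^2\ln(2\kappa)/(\gamma L))$ steps of size $\gamma/\kappa^2$ from $z_m$. By (18), the resulting master component satisfies $\mathbb E\|\hat\theta-\theta^{x_m}\|^2=O(\eta^2/(\kappa L)^2)$. Since $\nabla\bar J$ is $2\kappa L$-Lipschitz, $\mathbb E\|\nabla\bar J(\hat\theta)\|^2=O(\eta^2)$. Rescaling $\eta$ by an absolute constant and counting the steps completes the proof. □

## 6. Results and Discussion

### 6.1. Role of the Update Schedule

The ratio $\alpha/(K\beta)$ used in [1] describes condition (8) for short cycles. Once $K$ exceeds $1/(\beta\mu)$, the master step allowed by (8) grows exponentially in $K$ until it reaches $1/(2L_g)$.

In particular, $K=1+\lceil2\ln(6\kappa)/(\beta\mu)\rceil$ permits $\alpha=1/(2L)$. With $\beta=\min\{1/L,\eta^2/(\kappa L\nu_S^2)\}$, the slave-noise term of (9) is at most $4\eta^2$, and each cycle costs $O((\kappa+\kappa^2\nu_S^2/\eta^2)\ln(2\kappa))$ slave calls. When $\kappa\nu_S^2\ge\eta^2$, this is within a logarithmic factor of the cycle cost of Algorithm 1.

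Part 2 of Theorem 3 bounds the two budgets separately. Additional master gradients therefore cannot reduce the worst-case order of the number of slave gradients, and conversely.

### 6.2. Limitations and Future Research Directions

The lower bounds use dimensions that grow with the query budget, and they concern gradient queries inside the feasible set. They hold for arbitrarily small positive noise, but they are not proved here when an oracle is exactly noiseless. Theorems 1 and 2 do cover that case. Function values, light-tailed noise, and mean-square smooth samples define different oracle models and may change the complexity.

As in [1], strong concavity in the slave variable is an idealization. None of the results establishes convergence of a neural actor–critic implementation.

## 7. Conclusions

For smooth cooperative objectives that are strongly concave in the slave variable, the drift term in the stationarity bound of [1] can be removed wherever that bound is nontrivial. An accelerated slave schedule with batched master gradients attains both optimal gradient counts in the parameter range of Theorem 3. In that range, the slave-noise factor $\kappa^2$, the factor $\sqrt\kappa\ln\kappa$, and the bias floor $\epsilon_M+\kappa\epsilon_S$ are all unavoidable up to absolute constants.
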